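\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\e}{\bm e}
\newcommand{\Tb}{\hat{\mathbb T}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prp}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{defin}{Definition}
\newtheorem{prb}{Problem}

\title{An Iterated-Logarithm Law for the Noise Gain of\\ Fixed-Time Output-Injection Differentiators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiators of order $n$ that consist of $n+1$ integrators and a time-invariant output injection are studied. Without noise, they are required to be exact after a given time $T$, from every initial condition and for every signal whose derivative of order $n+1$ obeys a given bound. The slowest possible growth of their worst-case steady-state error is determined as the noise amplitude $N$ tends to infinity. For $n=1$, the error can be kept below $cN\ln\ln N/T$ for all large $N$ if $c>2$, and it cannot if $c<2$. For every $n$, errors of order $N(\ln\ln N/T)^i$ in the $i$-th derivative are achieved simultaneously, and they cannot all be improved by more than a constant factor. By comparison, designs based on an admissible differentiator generating function do not even achieve $O(N\ln N)$. The lower bound needs no sign, symmetry, or growth assumption. The injections that match it are not monotone.
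\end{abstract}

\section{Introduction}

Sliding-mode differentiators recover the derivatives of a noise-free signal exactly after a finite transient \citep{levant98,levant03}. If the length of this transient is bounded independently of the initial error, a controller can rely on the estimates from a time that is known beforehand. Such \emph{fixed-time} convergence was obtained for the first derivative by \citet{cruz11} and, using homogeneity in the bi-limit \citep{andrieu08}, for any number of derivatives by \citet{moreno22}. All of these differentiators are chains of integrators corrected by a static function of the output error. In the fixed-time designs, this function grows like a power larger than one.

\citet{seeber21} replaced the powers by a general differentiator generating function (DGF) $\Phi$ and showed how to assign the convergence time. Their admissibility conditions include $\int_0^\infty \dd\xi/\Phi(\xi)<\infty$, which they prove to be necessary for overdamped gains. Their simulations also show a loss of accuracy under large noise. They attribute it to the high gain that fixed-time convergence calls for, and they leave large noise and higher orders for future work. This raises the question of how much of the loss is unavoidable.

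Fundamental accuracy limits are known for general causal differentiators, and they are attained by operators that store the past input \citep{sh23,sh26}. The first of these papers also notes that the design of \citet{cruz11} has no global error bound of optimal order. Time-varying and switched gains offer other ways to a uniform convergence time \citep{aldana21,efimov17}. For regulation, \citet{abdelaal26} derive integral bounds on the arrival time and list measurement noise as an open question. For the standard time-invariant structure, \citet{moreno22} proves input-to-state stability and gives the accuracy under small noise. The best accuracy that this structure permits under large noise does not appear to be known.

The present paper determines it. For an admissible DGF, the worst-case error $E_1(N)$ under noise of amplitude $N$ inherits the integral condition, i.e., $\int^\infty \dd N/E_1(N)<\infty$. One might therefore expect a barrier at about $N\ln N$. The true barrier is much lower, at $N\ln\ln N$. For first-order differentiation with convergence time $T$, the sharp constant is $2/T$. A ramp-shaped noise shows that an error $2N/T$ cannot be avoided, so the structure costs exactly a further factor $\ln\ln N$. The same law, up to constants, is proven for every order.

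The constructions use three classical ideas: reduced-order observer coordinates \citep{luenberger64}, the removal of one error component after another as in step-by-step sliding-mode observers \citep{floquet07}, and the number of sign changes as an integer-valued Lyapunov function \citep{schwarz70,smillie84}. The new element is an injection with narrow notches. They hold the output error at a large value while the other errors are removed, and then let it return to zero quickly.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the results. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:structure} introduces a class of injections and bounds their noise gain. Sections~\ref{sec:first} and~\ref{sec:any} select fixed-time convergent members of this class for order one and for arbitrary order. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} collects the proofs of the technical lemmas.

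\textbf{Notation:} Vectors in $\RR^{n+1}$ are indexed from $0$ and vectors in $\RR^n$ from $1$. The unit vectors are $\e_i$. The positive part of $s$ is $[s]^+$, the indicator function is $\one$, and $|I|$ is the measure of a set $I$. For $\omega>0$, $D_\omega=\diag(\omega,\ldots,\omega^n)$. The number of sign changes of a vector $\zeta$ after deleting its zeros is $s^-(\zeta)$. The largest number obtainable by giving signs to its zeros is $s^+(\zeta)$.

\section{Problem Statement}\label{sec:problem}

Let $n\ge1$. Consider a signal $f$ whose $n$-th derivative is Lipschitz continuous, with $w=f^{(n+1)}$ satisfying $|w|\le L$. The measurement is $u=f+\eta$ with a measurable noise $\eta$. The differentiator is
\begin{equation}\label{eq:diff}
\dot y_i=y_{i+1}+\nu_i(u-y_0)\quad(0\le i<n),\qquad \dot y_n=\nu_n(u-y_0).
\end{equation}
An \emph{injection} is any locally bounded function $\nu:\RR\to\RR^{n+1}$ that is continuous almost everywhere. The errors $x_i=f^{(i)}-y_i$ obey
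\begin{equation}\label{eq:err}
\dot x_i=x_{i+1}-\nu_i(x_0+\eta)\quad(0\le i<n),\qquad \dot x_n=w-\nu_n(x_0+\eta).
\end{equation}
Solutions are understood in the sense of \citet{filippov88}. Thus $\nu(\xi)$ is replaced by the convex hull $\mathcal N(\xi)$ of the essential limit values of $\nu$ at $\xi$. Uniqueness is not assumed, and all statements concern all solutions.

\begin{defin}[Convergence Time and Worst-Case Errors]
The \emph{global convergence time} $\Tb(\nu,L)$ is the smallest $T\in[0,\infty]$ such that every solution of \eqref{eq:err} with $\eta=0$ and $|w|\le L$ exists for $t\ge0$ and vanishes for $t\ge T$. It is infinite if there is no such $T$. The \emph{worst-case steady-state errors} are
\[
E_i(N)=\sup\,\limsup_{t\to\infty}|x_i(t)|,
\]
where the supremum is over all solutions with $|\eta|\le N$ and $|w|\le L$. They are set to infinity if such a solution escapes in finite time.
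\end{defin}

A linear differentiator with bandwidth $\omega$ has noise-induced errors proportional to $N\omega^i$ \citep{vk08}. This suggests measuring the errors by an effective bandwidth $\Omega$, whose growth is described by a number $\Lambda$:
\begin{equation}
\Omega(N)=\max_{1\le i\le n}\Bigl(\frac{E_i(N)}{N}\Bigr)^{1/i},\qquad
\Lambda(\nu,L)=\limsup_{N\to\infty}\frac{\Omega(N)}{\ln\ln N}.
\end{equation}

\begin{prb}\label{prb}
Given $n$, $L\ge0$, and $T>0$, find the slowest growth of $\Omega(N)$ for $N\to\infty$ that is compatible with $\Tb(\nu,L)\le T$.
\end{prb}

\section{Main Results}\label{sec:main}

Problem~\ref{prb} is solved by the following three theorems. They are proven in Sections~\ref{sec:lower}, \ref{sec:first}, and~\ref{sec:any}, respectively.

\begin{theorem}[Lower Bound]\label{th:lower}
Let $n\ge1$, $L\ge0$, and $T>0$. Every injection with $\Tb(\nu,L)\le T$ satisfies $\Lambda(\nu,L)\ge 1/(3T)$. If $n=1$, then $\Lambda(\nu,L)\ge 2/T$.
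\end{theorem}

\begin{theorem}[First Order]\label{th:first}
Let $n=1$, $L\ge0$, $T>0$, and $c>2$. There is an odd injection, continuous on $\RR\setminus\{0\}$, with $\Tb(\nu,L)\le T$ such that for all sufficiently large $N$
\[
E_0(N)\le 12N,\qquad E_1(N)\le \frac{cN\ln\ln N}{T}.
\]
\end{theorem}

\begin{theorem}[Arbitrary Order]\label{th:any}
For every $n\ge1$ there is a constant $C_n$ with the following property. For all $L\ge0$ and $T>0$ there is an odd injection, continuous on $\RR\setminus\{0\}$, with $\Tb(\nu,L)\le T$ such that for all sufficiently large $N$
\[
E_0(N)\le 12N,\qquad E_i(N)\le N\Bigl(\frac{C_n\ln\ln N}{T}\Bigr)^{i}\quad(1\le i\le n).
\]
\end{theorem}

Hence the infimum of $T\Lambda(\nu,L)$ over all injections with $\Tb(\nu,L)\le T$ lies in $[1/3,C_n]$, and it equals $2$ for $n=1$.

\begin{remark}
The injections do not depend on $N$. The lower bound concerns the worst of the $n$ derivative estimates along some sequence of amplitudes, whereas the upper bounds hold for all estimates and all large amplitudes. As in \citet{seeber21}, $T$ refers to the noise-free case. The time needed to reach the steady state under noise is not claimed to be uniformly bounded.
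\end{remark}

\begin{remark}[Scaling]\label{rem:scale}
Let $\alpha,\beta>0$ and replace $\nu_i(\xi)$ by $\alpha\beta^{i+1}\nu_i(\xi/\alpha)$ \citep[cf.][]{seeber21,moreno22}. Solutions become $\alpha\beta^ix_i(\beta t)$. Thus $L$, $T$, and $E_i(N)$ become $\alpha\beta^{n+1}L$, $T/\beta$, and $\alpha\beta^iE_i(N/\alpha)$, and $T\Lambda$ is unchanged. It therefore suffices to carry out each construction for one pair $L,T>0$.
\end{remark}

The next proposition, proven in Section~\ref{sec:reach}, shows that these rates are out of reach for DGFs.

\begin{prp}[Noise Gain of DGF Designs]\label{prop:dgf}
Let $n=1$, $\nu_0=k_1\Phi_{k_3}$, and $\nu_1=2k_2\Phi_{k_3}\Phi_{k_3}'$ with positive gains, where $\Phi_{k_3}(\xi)=\Phi(k_3^2\xi)/k_3$ and $\Phi$ is an admissible DGF in the sense of \citet{seeber21}. If $\Tb(\nu,L)<\infty$, then $\int_1^\infty \dd N/E_1(N)<\infty$. In particular, $E_1(N)$ is not $O(N\ln N)$.
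\end{prp}

\section{Lower Bound}\label{sec:lower}

In this section, $\Tb(\nu,L)\le T$ and $w=0$. A solution with $\eta=0$ is called \emph{free}.

\subsection{States Reachable by Noise}\label{sec:reach}

Let $\mathcal R(N)$ be the set of states that can be reached from the origin with $|\eta|\le N$. Free solutions do not leave this set.

\begin{lemma}\label{lem:reach}
Every $x\in\mathcal R(N)$ satisfies $|x_i|\le E_i(N)$. For every $c\in\RR$, one has $c\e_0\in\mathcal R(|c|)$ and $c\e_1\in\mathcal R(|c|T)$.
\end{lemma}
\begin{proof}
After $x$ has been reached, switching off the noise for a time $T$ restores the origin. This cycle can be repeated forever, which proves the first claim. If $\eta$ is affine on $[0,T]$, then $x+\eta\e_0+\dot\eta\e_1$ is a free solution, so $x(T)=-\eta(T)\e_0-\dot\eta\e_1$. Take $\eta=-c$ and $\eta=c(T-t)$.
\end{proof}

A ramp from $N$ to $-N$ gives $E_1(N)\ge 2N/T$ in the same way.

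\begin{proof}[Proof of Proposition~\ref{prop:dgf}]
In the coordinates $(\Phi_{k_3}(x_0),x_1)$, free solutions follow the orbits of a linear system that depends only on $k_1,k_2$ \citep[Section~6.1]{seeber21}. Along the solution from $N\e_0$, the maximum of $|x_1|$ is therefore $c\,\Phi_{k_3}(N)$ with $c=c(k_1,k_2)>0$. Lemma~\ref{lem:reach} gives $E_1(N)\ge c\,\Phi_{k_3}(N)$, and $1/\Phi$ is integrable by admissibility.
\end{proof}

The following lemma, proven in Section~\ref{sec:proofs}, says that the effective bandwidth limits the decay rate as long as $x_0$ is small.

\begin{lemma}\label{lem:slow}
Let $0<\alpha\le1/5$, $N>0$, and $\max\{\Omega(N),1\}\le\bar\Omega<\infty$. Put $\kappa_1=(1+\alpha)/(2-4\alpha)$, and $\kappa_n=1+\kappa_1$ for $n\ge2$. If a free solution satisfies $|x_0|\le\alpha N$ on $[t,t']$ and $|x_i(t')|\le N$ for all $i$, then
\[
|x_1(t)|\le 9\alpha^{-1}N\bar\Omega\,\ee^{\kappa_n\bar\Omega(t'-t)}.
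\]
\end{lemma}

\subsection{Time Spent at Each Scale}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that $T\Omega(N)\le b\ln\ln N$ for all large $N$, where $0<b<2$ if $n=1$ and $0<b<1/3$ otherwise. Choose $\alpha$ small and $\kappa_nb<\vartheta_1<\vartheta$, with $\vartheta<1$ if $n=1$ and $\vartheta<1/2$ otherwise. From now on, $j$ is a sufficiently large integer. Lemma~\ref{lem:slow} with $N=2^j/\alpha$ shows for free solutions and $t'-t\le T$ that
\begin{equation}\label{eq:P}
|x_0|\le2^j\text{ on }[t,t']\ \text{ and }\ \max_i|x_i(t')|\le 2^j\quad\Longrightarrow\quad |x_1(t)|<2^jj^{\vartheta_1}.
\end{equation}
For $\sigma=\pm1$, call $(j,\sigma)$ \emph{soft} if $\sigma\nu_0\le2^jj^\vartheta$ almost everywhere between $0$ and $\sigma2^j$. For a free solution with $|x_0(0)|\ge2^j$, let $t_j$ be the last time at which $|x_0|=2^j$, and let $\sigma_j$ be the sign of $x_0(t_j)$. By \eqref{eq:P}, $|x_1|<2^jj^{\vartheta_1}$ from $t_j$ on. Four facts follow.

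\begin{enumerate}[(A)]
\item \emph{If a free solution moves from $x_0=0$ to $x_0=\sigma2^j$ with $|x_1|\le2^jj^\vartheta$, then $(j,\sigma)$ is soft.} Indeed, it could not pass a continuity point at which $\sigma\nu_0>2^jj^\vartheta$.

\item \emph{If $(j,\sigma_j)$ is soft, then $t_{j-1}-t_j\ge1/(4j^\vartheta)$.} Indeed, the distance $2^{j-1}$ must be covered with a speed of at most $2^{j+1}j^\vartheta$.

\item \emph{If $\sigma_j\ne\sigma_{j+1}$, then $(j,\sigma_j)$ is soft.} This follows from (A), because $2^{j+1}(j+1)^{\vartheta_1}\le2^jj^\vartheta$.

\item \emph{At least one of $(j,1)$ and $(j,-1)$ is soft. If $n=1$, both are.} To see this, start at $\sigma c\e_1$ with $c=2^jj^{\vartheta_1}$. Lemma~\ref{lem:reach} gives $|x_1|\le E_1(cT)\le2^jj^\vartheta$ at all times. By \eqref{eq:P}, $|x_0|$ exceeds $2^j$, so (A) applies. If $n=1$, then \eqref{eq:P} shows that this happens before $\sigma x_1$ first equals $2^j$. Until then $\sigma x_0\ge0$, because $\nu_0$ is bounded near zero. Hence $(j,\sigma)$ is soft for either choice of $\sigma$.
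\end{enumerate}

If $n=1$, then (B) and (D) bound every partial sum of the divergent series $\sum_j 1/(4j^\vartheta)$ by $T$, which is a contradiction.

Let $n\ge2$. Take a large integer $S$ and put $B=4T(2S)^\vartheta$. By (B), along any free solution at most $B$ of the pairs $(j,\sigma_j)$ with $S<j\le2S$ are soft. A solution from $2^{2S}\e_0$ thus yields a set $I$ of at least $(S-B)/(B+1)$ consecutive such indices for which $(j,\sigma_j)$ is not soft. By (C), $\sigma_j$ has a constant value $\sigma$ on $I$. By (D), $(j,-\sigma)$ is soft for all $j\in I$.

Now start a second solution at $-\sigma2^m\e_0$, where $m=\max I$. It satisfies $|x_1|\le E_1(2^m)\le2^mm^\vartheta$, so its sign $\sigma_m$ is $-\sigma$ by (A). By (C), its signs equal $-\sigma$ on all of $I$. Hence $I$ has at most $B$ elements, and $S\le B^2+2B$. Since $\vartheta<1/2$, this fails for large $S$.
\end{proof}

\section{Differentiator Structure}\label{sec:structure}

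\subsection{Injection and Error Coordinates}

Let $k_0$ be a large integer and $R=2^{k_0}$. Let $\omega$ be the even, continuous function that equals $\ln k_0$ on $[0,R]$, equals $\ln k$ on $[2^k,2^k+1]$ for all $k\ge k_0$, and is affine between these intervals. Put
\[
\ell=\ee^{\omega}\omega^{1/2},\qquad \lambda=\omega\ell .
\]
Then $\omega(\xi)=\ln\ln\xi+O(1)$ for $\xi\to\infty$, and for $\xi>0$
\begin{equation}\label{eq:omega}
0\le\frac{\dd\omega}{\dd\xi}\le\frac{3}{\xi\,\ee^{\omega(\xi)}},\qquad
\int_R^\infty\frac{\dd\xi}{\lambda(\xi)\xi}\le\sum_{k\ge k_0}\frac1{k(\ln k)^{3/2}}<\infty .
\end{equation}
Let $s^n+d_1s^{n-1}+\dots+d_n$ be a Hurwitz polynomial. Define the Hurwitz matrix $F$ by $(FX)_i=X_{i+1}-d_iX_1$ with $X_{n+1}=0$, and let $h_i(\xi)=d_i\int_0^\xi\omega(s)^i\,\dd s$. The injections to be used are
\begin{equation}\label{eq:nu}
\nu_i=h_{i+1}+d_i\omega^i\psi+r_i+\varphi_i\qquad(0\le i\le n),
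\end{equation}
where $d_0=1$ and $r_0=h_{n+1}=0$.

\begin{defin}[Notched Injection]
Let $0<L\le1$. The injection \eqref{eq:nu} is called \emph{notched} if $\psi$, $r_i$, $\varphi_i$ are odd and continuous on $\RR\setminus\{0\}$, and if for some constant $C_0$
\begin{enumerate}[(i)]
\item $0\le\psi\le\lambda\xi+1$ and $0\le r_i\le C_0\omega^{i+1}(\xi+1)$ for $\xi>0$,
\item for $\xi\ge2R$ one has $r_n\ge2L$, and $\psi=\lambda\xi$ outside the intervals $[2^k,2^k+1]$,
\item $|\varphi_i|\le1$, and $\varphi_i=0$ outside $[-1,1]$.
\end{enumerate}
\end{defin}

Write $\tilde x=(x_1,\ldots,x_n)$ and $z=\tilde x-h(x_0)$. For $\eta=0$ and wherever $\varphi=0$, system \eqref{eq:err} becomes
\begin{equation}\label{eq:z}
\dot x_0=z_1-\psi(x_0),\qquad \dot z_i=z_{i+1}-d_i\omega(x_0)^iz_1-r_i(x_0),\qquad z_{n+1}:=w .
\end{equation}
Thus $z$ is the error of a reduced-order observer with the small bandwidth $\omega$, which will determine the noise gain. Once $z$ is close to zero, $x_0$ decays at the much larger rate $\lambda$, which by \eqref{eq:omega} suffices for a uniform time bound. The terms $r_i$ are to remove $z$. They can do so only while $|x_0|$ is large, and the notches of $\psi$ will keep it large for long enough.

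\subsection{Noise Gain}

The next lemma is proven in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:frozen}
Consider a notched injection, let $a\ge R$, and put $\bar\omega=\omega(a)$. Then
\begin{equation}\label{eq:mismatch}
(\bar\omega-\omega(\xi))\,|\psi(\xi)|\le4\bar\omega^{3/2}a\qquad\text{for }|\xi|\le a .
\end{equation}
If $|x_0|\le a$ and $|x_0+\eta|\le a$ on $[t_0,t]$, then $X=D_{\bar\omega}^{-1}\tilde x$ satisfies
\begin{equation}\label{eq:frozen}
\bigl|X(t)-\ee^{\bar\omega F(t-t_0)}X(t_0)\bigr|\le Ca,
\end{equation}
where $C$ depends only on $d_1,\ldots,d_n$ and $C_0$.
\end{lemma}

\begin{prp}[Noise Gain]\label{prop:noise}
For every notched injection there is a constant $C$ such that, for all large $N$, every solution with $|\eta|\le N$ is bounded and eventually satisfies $|x_0|\le12N$ and $|x_i|\le CN(\ln\ln N)^i$.
\end{prp}
\begin{proof}
Consider integers $k$ with $2^k\ge4N$, and put $b_k=\frac32\,2^k$. If $x_0$ is near $b_k$, then $\nu_0(x_0+\eta)\ge\lambda(2^k)2^k\ge k2^k$. Hence $|x_0|$ cannot increase through $b_k$ while $|x_1|<k2^k$.

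Take $k$ so large that $|x_i(0)|\le2^k$ for all $i$. As long as $|x_0|\le b_k$, Lemma~\ref{lem:frozen} with $a=2^{k+2}$ gives $|x_1|=O(2^k\ln k)$. So $|x_0|\le b_k$ forever, and the solution is bounded.

Now let $2^k\ge4N$ be arbitrary and suppose that $|x_0|\le b_{k+1}$ eventually. The same lemma shows that eventually $|x_1|=O(2^k\ln k)<k2^k$. From then on, the inequality $|x_0|\le b_k$ persists once it holds. It must hold at some such time. Otherwise $x_0+\eta$ would keep its sign and exceed $2R$ in modulus, so $x_n$ would move monotonically with speed at least $L$ and be unbounded.

By downward induction, $|x_0|\le b_k\le12N$ holds eventually for the smallest $k$ with $2^k\ge 4N$. Lemma~\ref{lem:frozen} with $a=13N$ then bounds the other components.
\end{proof}

\section{First-Order Design}\label{sec:first}

Let $n=1$, $L=1$, $d_1=1$, $\varphi=0$, and $0<\varepsilon<1/4$. The index of $z_1$, $h_1$, $r_1$ is dropped. For $\xi\ge0$, put $\Psi(\xi)=\max\{\lambda(\xi)\xi,4\sqrt\xi\}$. Choose $k_0$ so large that
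\begin{equation}\label{eq:k0}
\lambda\ge\frac{16}{\varepsilon},\qquad \int_0^\infty\frac{\dd\xi}{\Psi}\le\frac\varepsilon4,\qquad
\frac{\ln(12\lambda(a)/\varepsilon)}{(1-\varepsilon)\,\omega(a/4)}\le1+2\varepsilon\quad\text{for all }a>0 .
\end{equation}
The last inequality can be met because $\ln\lambda=\omega+\frac32\ln\omega$. By the first one, $\Psi(\xi)>\varepsilon$ implies $\Psi(\xi)=\lambda\xi$.

For each $k\in\mathbb Z$ with $\Psi(2^k)>\varepsilon$, select a notch $[2^k,2^k+\delta_k]$ with $0<\delta_k\le\min\{1,2^{k-2}\}$. Let $\psi$ be continuous and equal to $\Psi$ outside the notches. In each notch, let $\varepsilon\le\psi\le\Psi$, with $\psi=\varepsilon$ at some point. For $\xi>0$, set
\[
r=2+\varepsilon\omega\,[h-\psi]^+,\qquad\text{so that}\qquad \nu_0=h+\psi,\quad \nu_1=\omega\psi+r .
\]
Since $h\le\omega\xi\le\Psi$, one has $r=2$ outside the notches. The widths $\delta_k$ can therefore be chosen so small that
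\begin{equation}\label{eq:osgood}
\int_0^\infty\frac{r+1}{\psi}\,\dd\xi\le\varepsilon .
\end{equation}
The odd extension of $\nu$ is a notched injection.

\begin{remark}
By \eqref{eq:osgood}, $\nu_0$ still satisfies the integral condition of \citet{seeber21}. The noise gain, however, is governed by the ratio $\nu_1/\nu_0$. A DGF ties this ratio to $\Phi'$, whereas here it is only about $\ln\ln\xi$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:first}]
\emph{Convergence time.} Let $\eta=0$, so that $\dot x_0=z-\psi$ and $\dot z=-\omega z-r+w$. By symmetry, it suffices to study three situations.

(a) Let $x_0>0$ and $z\le0$. While $x_0>0$, one keeps $z\le0$ and $\dot x_0\le-\psi$. Hence $x_0$ reaches zero within the time $\int_0^{x_0}\dd\xi/\psi$, and $|z|$ grows by at most $\int_0^{x_0}(r+1)/\psi\,\dd\xi$. Both numbers are at most $\varepsilon$.

(b) Let $x_0\ge0$ and $z>0$. Until $z$ vanishes, $x_0$ is then positive and $\dot z\le-1$. While $z>2\Psi(x_0)$, one has $\dot x_0\ge\Psi(x_0)$. So after a time of at most $\varepsilon$, the value $a=x_0$ satisfies $z\le2\Psi(a)$. If $\Psi(a)\le\varepsilon$, then $z$ vanishes within a further $2\varepsilon$.

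Otherwise $\Psi(a)=\lambda(a)a$. The interval $[a/4,a)$ contains a point where $\psi\le\varepsilon$, so $x_0\ge a/4$ as long as $z>\varepsilon$. During this time, $V=z+\varepsilon h(x_0)$ satisfies $V\ge\varepsilon a/4$ and
\[
\dot V\le-(1-\varepsilon)\omega z-\varepsilon\omega\max\{h,\psi\}\le-(1-\varepsilon)\,\omega(a/4)\,V .
\]
Initially $V\le3\lambda(a)a$. By \eqref{eq:k0}, $z$ drops to $\varepsilon$ within the time $1+2\varepsilon$. In both cases, $z$ vanishes after a total time of at most $1+4\varepsilon$.

(c) Let $x_0=0$ and $z=z_0\in(0,\varepsilon]$. Then $z$ vanishes within the time $z_0$. Meanwhile $\Psi(x_0)\le z_0$, so no notch is met and $x_0\le z_0^2/16$. By (a), $x_0$ returns to zero within a further $z_0/8$, and then $|z|\le3z_0/8$. Summing a geometric series shows that the origin is reached within $2z_0$. The same estimate keeps solutions from leaving the origin, because an excursion of $x_0$ from zero cannot begin with $z=0$.

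Every solution passes through at most (a), (b), (a), and (c), in this order. Hence $\Tb(\nu,1)\le1+8\varepsilon$.

\emph{Noise gain.} Let $N$ be large, $a=13N$, and $\bar\omega=\omega(a)$. By Proposition~\ref{prop:noise}, eventually $|x_0|\le12N$, so $\xi=x_0+\eta$ satisfies $|\xi|\le a$. The variable $\bar z=x_1-\bar\omega x_0$ obeys
\[
\dot{\bar z}=-\bar\omega\bar z+\bar\omega^2\eta+\Bigl[\bar\omega\bigl(h(\xi)-\bar\omega\xi\bigr)+\bigl(\bar\omega-\omega(\xi)\bigr)\psi(\xi)-r(\xi)+w\Bigr].
\]
Here $|h(\xi)-\bar\omega\xi|\le\int_0^as\,\dd\omega(s)\le3a$ and $|r(\xi)|\le2+\varepsilon\bar\omega^2a$. Together with \eqref{eq:mismatch}, this bounds the bracket by $14\varepsilon\bar\omega^2N$ for large $N$. Hence $|\bar z|\le(1+15\varepsilon)\bar\omega N$ eventually.

From then on, $x_1>(2+15\varepsilon)\bar\omega N$ implies $x_0>N$, hence $\xi>0$ and $\dot x_1\le-1$. Negative $x_1$ is treated symmetrically, so $E_1(N)\le(2+15\varepsilon)N\omega(13N)$. Choose $\varepsilon$ with $(2+15\varepsilon)(1+8\varepsilon)<c$ and apply Remark~\ref{rem:scale}.
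\end{proof}

\section{Design for Arbitrary Order}\label{sec:any}

For $n>1$, the variable $z_1$ may change sign and release $x_0$ from a notch before $z$ has been removed. Each such failure can cost a time of order one, so the number of failures must be bounded. This is achieved by letting $r$ act as a diagonal damping in coordinates in which the dynamics are tridiagonal. Each failure then uses up a sign change of the state vector.

In this section, $c$ and $C$ are positive constants that depend only on $n$. The integer $k_0$ is large in terms of $n$. The symbol $o(1)$ refers to $k_0\to\infty$, uniformly over solutions and over all later design choices.

\subsection{Tridiagonal Coordinates}

Let $P_j(s)=j!\,L_j(-s)$, where $L_j$ are the Laguerre polynomials. The $P_j$ are monic, have positive coefficients and negative zeros, and satisfy
\begin{equation}\label{eq:laguerre}
sP_j=P_{j+1}-(2j+1)P_j+j^2P_{j-1},\qquad s\frac{\dd P_j}{\dd s}=jP_j-j^2P_{j-1}.
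\end{equation}
Take $d_1,\ldots,d_n$ as the coefficients of $P_n$. Define $Q$ by $\sum_iX_is^{n-i}=\sum_i(QX)_iP_{n-i}(s)$. The matrix $Q$ is unit lower triangular, and $Q^{-1}$ has nonnegative entries. On the polynomials $\sum_iX_is^{n-i}$, the matrix $F$ acts as multiplication by $s$ modulo $P_n$, and $\diag(1,\ldots,n)$ acts as $n-s\,\dd/\dd s$. By \eqref{eq:laguerre}, $J=QFQ^{-1}$ and $H=Q\diag(1,\ldots,n)Q^{-1}$ are therefore given by
\begin{align*}
(J\zeta)_i&=\zeta_{i+1}-(2n-2i+1)\zeta_i+(n-i+1)^2\zeta_{i-1},\\
(H\zeta)_i&=i\zeta_i+(n-i+1)^2\zeta_{i-1},
\end{align*}
with $\zeta_0=\zeta_{n+1}=0$. Let $\langle\cdot,\cdot\rangle$ be the diagonally weighted inner product, with first weight one, for which $J$ is self-adjoint. Its norm satisfies $|\zeta_1|\le\|\zeta\|$. Since $J$ is Hurwitz, one can fix $c>0$ with $\langle\zeta,J\zeta\rangle\le-2c\|\zeta\|^2$.

\begin{lemma}[\citealp{schwarz70}; \citealp{ms19}, Sections 2 and 3]\label{lem:tp}
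Let $A(\tau)$ be bounded, measurable, and tridiagonal with nonnegative off-diagonal entries. Then $s^-$ is nonincreasing along the solutions of $\dd\zeta/\dd\tau=A(\tau)\zeta$. If $A$ is constant with positive sub- and superdiagonal, then $s^+(\ee^{A\tau}\zeta)\le s^-(\zeta)$ for $\tau>0$ and $\zeta\ne0$.
\end{lemma}

\begin{remark}\label{rem:drop}
Moreover, $s^-$ decreases strictly between two times at which $\zeta_1$ has opposite nonzero signs. To see this, apply the lemma after prepending a decoupled constant component that has the earlier of the two signs.
\end{remark}

\subsection{Construction of the Injection}

For $\xi>0$, let
\[
r=\omega D_\omega Q^{-1}g+2L\min\bigl\{[\xi/R-1]^+,1\bigr\}\e_n .
\]
Outside certain intervals, called \emph{gates}, let $\psi=\lambda\xi$ and $g=0$. For each $k>k_0$ there is one gate, which lies in $[2^k,2^k+1]$ and is defined below. Introduce $\zeta=QD_{\omega(x_0)}^{-1}z$ and the time $\tau$ with $\dd\tau=\omega(x_0)\,\dd t$. Primes denote derivatives with respect to $\tau$. For $x_0>1$, system \eqref{eq:z} reads
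\begin{equation}\label{eq:zeta}
x_0'=\zeta_1-g_0(x_0),\qquad \zeta'=(J-\rho H)\zeta-g(x_0)-v\e_n ,
\end{equation}
where $g_0=\psi/\omega$ and $\rho=(\ln\omega(x_0))'$. The input $v$ collects $w$ and the last term of $r$. It satisfies $|v|\le3\omega^{-n-1}$, and $v\ge L\omega^{-n-1}$ for $x_0\ge2R$. Inside a gate, $\rho=0$.

Gate $k$ has a threshold $\beta\in(0,1/2)$ and widths $\delta_0,\ldots,\delta_n\in(0,\beta^2]$. It starts at $2^k$ and consists of a \emph{wall} of length $\delta_0$, a \emph{bottom} of length $\beta^2$, and a second wall of length $\delta_0$. Put $M=2^k$ and $\ell_k=\ell(2^k)$. For $1\le j\le n$, let $G_j$ be the continuous function that vanishes outside $[0,M/2]$, equals $M$ on $[\delta_j,M/4]$, and is affine on the two remaining intervals. Define $\Gamma_j:\RR\to[0,M]^{n-j+1}$ recursively by
\[
\Gamma_n=G_n,\qquad \Gamma_j(s)=\Bigl(G_j(s),\ \one_{s\le\delta_j}\,\Gamma_{j+1}\bigl(G_j(s)-\beta\bigr)\Bigr).
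\]
Each $\Gamma_j$ is Lipschitz continuous and vanishes outside $(0,M/2)$. On the gate, set
\[
g_0(\xi)=\ell_k\,\xi\,\frac{\operatorname{dist}(\xi,\text{bottom})}{\delta_0},\qquad g(\xi)=\Gamma_1\bigl(g_0(\xi)-\beta\bigr).
\]
The idea is that $g_0\approx\zeta_1$ while $x_0$ rests on a wall, so that $g_1$ can react to $\zeta_1$. While $\zeta_1$ rests on the steep part of $G_1$, the value $g_1$ in turn reveals $\zeta_2$, and so on. The following lemma, proven in Section~\ref{sec:proofs}, makes this precise.

\begin{lemma}[Gate]\label{lem:gate}
There is $c_1\in(0,1)$, depending only on $n$, with the following property. For all $k>k_0$, $L\in(0,1]$, and $\Theta\ge n+1$ there is a threshold $\beta$ such that, for every $\varepsilon\in(0,\beta^2]$, the widths can be chosen as follows. Whenever a solution of \eqref{eq:zeta} stays in gate $k$ with $\|\zeta\|\le\ell_k2^k$ during a $\tau$-interval $I$ of length at most $\Theta$,
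\begin{enumerate}[(a)]
\item $g(x_0)=\diag(\mu)\zeta+\Delta$ on $I$, with bounded measurable $\mu_i\ge0$ and $\int_I\|\Delta\|\,\dd\tau\le\varepsilon$,
\item if $\|\zeta\|\le c_12^k$ on $I$, then $|I|<n+1$,
\item if $\zeta_1\le\beta$ on $I$, then $|I|<2^{-k}$.
\end{enumerate}
\end{lemma}

With $\varphi=0$, the injection is linear on $[-R,R]$, and by \eqref{eq:z} the corresponding linear error system is asymptotically stable. The term $\varphi$ is supplied by the next lemma, which Section~\ref{sec:proofs} derives from \citet{moreno22}.

\begin{lemma}\label{lem:inner}
Let $s^{n+1}+p_0s^n+\dots+p_n$ be Hurwitz. There are $L\in(0,1]$ and an odd function $\varphi$, continuous on $\RR\setminus\{0\}$, with $|\varphi_i|\le1$ and $\varphi=0$ outside $[-1,1]$, such that the following holds for $\nu(\xi)=p\xi+\varphi(\xi)$. All solutions with $\eta=0$ and $|w|\le L$ vanish after a time that is bounded on bounded sets of initial states.
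\end{lemma}

The choices are made in the following order. First, $k_0$ is fixed. Then $\varphi$ and $L$ are taken from Lemma~\ref{lem:inner}. Next, Lemma~\ref{lem:gate} with
\[
\Theta_k=c^{-1}\ln(2\ell_k/c_1)+n+1\le C\ln k
\]
gives thresholds $\beta_k$. Finally, the widths are chosen for the accuracies $\varepsilon_k=2^{-k}\min_{k_0<j\le k}\beta_j^2/\Theta_j$, so that
\begin{equation}\label{eq:margin}
\sum_{j\ge k}\varepsilon_j<\beta_k^2/\Theta_k .
\end{equation}
The result is a notched injection whose constant $C_0$ depends only on $n$.

\subsection{Global Convergence Time}

Let $\eta=0$, write $\ell=\ell(x_0)$, and put $K=3\cdot4^{n+5}$. Define
\[
\mathcal B=\bigl\{|x_0|\le R,\ \|\zeta\|\le\tfrac12\ell R\bigr\},\qquad
\mathcal D=\bigl\{|x_0|>R,\ \|\zeta\|<\tfrac12\ell|x_0|\bigr\}.
\]
States outside these sets are covered by the following lemma, which is proven in Section~\ref{sec:proofs}.

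\begin{lemma}[Capture]\label{lem:capture}
Suppose that $\|\zeta\|\ge\frac12\ell\max\{|x_0|,R\}$ at time $t_0$. Then there is $t_1\in[t_0,t_0+1]$ such that
\begin{enumerate}[(i)]
\item $\|\zeta\|\le\ell\max\{|x_0|,R\}/K$ at $t_1$,
\item $x_0\zeta_1>0$ or $\|\zeta\|\le\ell(R)R/K$ at $t_1$,
\item if equality holds at $t_0$, then $s^-(\zeta(t_1))\le s^-(\hat\zeta)$ for every $\hat\zeta$ with $\|\hat\zeta-\zeta(t_0)\|\le1$.
\end{enumerate}
\end{lemma}

A \emph{descent} is a piece of a solution that starts in $\mathcal D$ and ends when $\mathcal D$ is left. It either ends in $\mathcal B$, or it ends with $|x_0|>R$ and $\|\zeta\|=\frac12\ell|x_0|$. In the second case it is said to \emph{fail}.

\begin{prp}[Descents]\label{prop:descent}
Every descent lasts at most a time $C$. If a descent starts at a time $t_1$ where (i) and (ii) of Lemma~\ref{lem:capture} hold and fails at $t_2$, then there is $\hat\zeta$ with $\|\hat\zeta-\zeta(t_2)\|\le1$ and $s^-(\hat\zeta)<s^-(\zeta(t_1))$.
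\end{prp}
\begin{proof}
By symmetry, let $x_0>0$. Outside the gates and at their end points,
\begin{equation}\label{eq:speed}
\tfrac12\lambda x_0\le-\dot x_0\le\tfrac32\lambda x_0 .
\end{equation}
So each gate is visited during at most one interval. By \eqref{eq:omega}, the total time outside the gates is at most $C$, and $|\rho|\le5\omega^{-1/2}$.

\emph{Linear representation.} During the first $\Theta_k$ units of $\tau$ in gate $k$, Lemma~\ref{lem:gate}(a) gives $\|\zeta\|\le\ee^{-c\tau}\ell_k2^k+1$, with $\tau$ counted from the start of the visit. This is at most $c_12^k$ during the last $n+1$ of these units. By (b), the visit is shorter than $\Theta_k$. In the original time it therefore lasts at most $\Theta_k/\ln k\le C$. Consequently, (a) applies to each entire visit, and throughout the descent
\begin{equation}\label{eq:ltv}
\zeta'=A(\tau)\zeta-v\e_n-\Delta,\qquad A=J-\rho H-\diag(\mu),
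\end{equation}
where $\mu$ and $\Delta$ vanish outside the gates. The matrix $A$ satisfies the first hypothesis of Lemma~\ref{lem:tp} and $\langle\zeta,A\zeta\rangle\le-c\|\zeta\|^2$.

Let $\hat\zeta$ solve \eqref{eq:ltv} without $v$ and $\Delta$, and let $\check\zeta$ solve it without $\Delta$, both with the initial value of $\zeta$. Then $\|\zeta-\hat\zeta\|\le1$, and $\|\zeta\|$ increases by at most one over any part of the descent. By \eqref{eq:margin},
\begin{equation}\label{eq:close}
|\zeta_1-\check\zeta_1|<\beta_k^2/\Theta_k\qquad\text{while }x_0\ge2^k,\quad k>k_0 .
\end{equation}

\emph{Duration.} While $x_0\ge2R$, one has $v\ge0$. The vector $(\check\zeta,-1)\in\RR^{n+1}$ then solves a tridiagonal system with nonnegative off-diagonal entries. By Remark~\ref{rem:drop}, $\check\zeta_1$ changes sign at most $n$ times.

To traverse gate $k$, the solution must cross its bottom, where $x_0'=\zeta_1$, in less than $\Theta_k$ units. So $\zeta_1\le-\beta_k^2/\Theta_k$ at some moment, and then $\check\zeta_1<0$ by \eqref{eq:close}. Call $k>k_0$ \emph{exceptional} if $\check\zeta_1>0$ at some moment with $2^k\le x_0<2^{k+1}$. Between two exceptional indices that differ by at least two, a whole gate is traversed, which causes two sign changes. Hence at most $n+2$ indices are exceptional. In every other gate, $\zeta_1\le\beta_k$ by \eqref{eq:close}, and Lemma~\ref{lem:gate}(c) bounds the visit by $2^{-k}$. This proves the first claim.

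\emph{Failure.} Let $b=x_0(t_2)>R$. Then $\|\zeta\|\ge\frac12\ell(b)b-1\ge\frac13\ell(b)b$ throughout the descent. This excludes the second alternative in (ii), so $\hat\zeta_1(t_1)>0$. Since $\ell(\xi)/\xi$ is decreasing, (i) gives $x_0(t_1)\ge b\sqrt{K/3}=2^{n+5}b$. There is thus a non-exceptional index $k>k_0$ with $[2^k,2^{k+1}]\subset[b,2^{n+5}b]$.

Consider the passage from $2^{k+1}$ to $2^k+1$. During it $\zeta_1\le1$, and by \eqref{eq:speed} it lasts at least $\theta=1/(4\lambda(2^{k+1}))$. Suppose that also $\zeta_1\ge-1$ during it. Then $|z_1|\le\omega$, and \eqref{eq:z} is a chain of $n$ integrators with inputs of size $O(\omega^{n+1})$. On an interval of length $\theta$, the polynomial $\sum_iz_i\,t^{i-1}/(i-1)!$ formed with the initial values of $z$ is therefore $O(\omega^{n+1})$. These values are then $O(\omega^{n+1}\theta^{1-n})$, which is at most a power of $k$. For large $k_0$, this contradicts $\|\zeta\|\ge2^{k-n-5}$.

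Hence $\zeta_1<-1$, and thus $\hat\zeta_1<0$, at some moment. By Remark~\ref{rem:drop}, $\hat\zeta(t_2)$ has fewer sign changes than $\zeta(t_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Until it reaches $\mathcal B$, a noise-free solution alternates between descents and captures as in Lemma~\ref{lem:capture}. Suppose that a descent follows a capture and fails. By Proposition~\ref{prop:descent} and Lemma~\ref{lem:capture}(iii), $s^-(\zeta)$ is strictly smaller at the end of the next capture than at the end of the previous one. Since $0\le s^-\le n-1$, there are at most $n+1$ descents and $n+1$ captures. So $\mathcal B$ is reached within a time $C$.

The set $\mathcal B$ is compact and forward invariant. Indeed, $\zeta'=J\zeta+O(1)$ in it, and $|x_0|$ decreases where $|x_0|=R$. On $\mathcal B$, the injection is that of Lemma~\ref{lem:inner}. Hence $\Tb(\nu,L)$ is finite. Proposition~\ref{prop:noise} bounds the errors. All choices depend only on $n$, so Remark~\ref{rem:scale} completes the proof.
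\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

For differentiators with $n+1$ states and a time-invariant output injection, a fixed convergence time $T$ forces the effective bandwidth to reach the order $\ln\ln N/T$ for arbitrarily large noise amplitudes $N$. No more than this is needed, at any order. For the first derivative, the sharp constant is two. The much larger errors of DGF designs are thus caused by their particular form and not by fixed-time convergence itself.

The constructions settle what is possible and are not meant as tuning rules. Their notches are very narrow, and their error bounds are asymptotic in $N$. Open questions include the sharp constant for $n\ge2$, the best rate among monotone injections, and the best rate when the steady state has to be reached in a uniform time under noise as well.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:slow}}

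Measure $x_i$ in units of $N\bar\Omega^i$ and time in units of $1/\bar\Omega$. Then the noise bound is one, and by Lemma~\ref{lem:reach} the quantity $X=\max_{i\ge1}|x_i|$ is at most one on the closure of the reachable set. Also $X(t')\le1$. Let $\mathcal K$ be the convex hull of the sets $\mathcal N(\xi)$ with $|\xi|\le\alpha$. It is first shown that
\begin{equation}\label{eq:cone}
|v_i|\le\kappa_1|v_0|+4/\alpha\qquad\text{for }v\in\mathcal K,\ i\ge1 .
\end{equation}
Let $m=\max_{i\ge1}|v_i|>4/\alpha$ and $\theta=(1+\alpha)/m$. Consider the motion $\dot x_i=x_{i+1}-v_i$, with $x_{n+1}=0$, from $\frac12\theta v_0\e_0$. For $0\le s\le\theta$, each of its components differs from that of $\frac12\theta v_0\e_0-sv$ by at most $m(\ee^s-1-s)\le m\theta^2<\alpha$. In particular, $X>1$ at time $\theta$.

Suppose that $\frac12\theta|v_0|\le1-2\alpha$. Then the initial state is reachable, and $|x_0|<1-\alpha$ on $[0,\theta]$. Write $v$ as a convex combination of vectors $v^l\in\mathcal N(\xi_l)$ with $|\xi_l|\le\alpha$. Rapid switching among the $v^l$ approximates the motion uniformly. The switched motion solves \eqref{eq:err} with the admissible noise $\eta=\xi_l-x_0$. This contradicts $X>1$. Hence $\frac12\theta|v_0|>1-2\alpha$, i.e., $m<\kappa_1|v_0|$, which proves \eqref{eq:cone}.

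Fix $i\ge1$ and $\sigma=\pm1$. The convex set $\{(v_0,\sigma v_i):v\in\mathcal K\}$ is disjoint from the open convex set $\{(p,p'):p'>\kappa_1|p|+4/\alpha\}$. A separating line cannot be vertical. It yields $q$ with $|q|\le\kappa_1$ and $\sigma v_i\le qv_0+4/\alpha$ on $\mathcal K$. Along the given free solution, therefore,
\[
\frac{\dd}{\dd t}(\sigma x_i-qx_0)\ge\sigma x_{i+1}-qx_1-\frac4\alpha\ge-\kappa_nX-\frac4\alpha .
\]
Integrating and maximizing over $i$ and $\sigma$ gives, for $t\le s\le t'$,
\[
X(s)\le1+2\kappa_1\alpha+\int_s^{t'}\Bigl(\kappa_nX+\frac4\alpha\Bigr).
\]
Since $\frac12\le\kappa_1\le1$, Gronwall's inequality yields $X(t)\le9\alpha^{-1}\ee^{\kappa_n(t'-t)}$. Returning to the original units proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:frozen}}

For $0\le\xi\le a$, relation \eqref{eq:omega} gives $(\bar\omega-\omega(\xi))\,\ee^{\omega(\xi)}\xi\le\int_\xi^a\ee^{\omega(s)}s\,\dd\omega(s)\le3a$. This implies \eqref{eq:mismatch}. It follows that, for $|\xi|\le a$,
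\[
\nu_i-d_i\bar\omega^i\nu_0=h_{i+1}-d_i\bar\omega^ih_1-d_i(\bar\omega^i-\omega^i)\psi+r_i+\varphi_i-d_i\bar\omega^i\varphi_0=O(\bar\omega^{i+1}a).
\]
With $d=(d_1,\ldots,d_n)$, system \eqref{eq:err} then yields
\[
\frac{\dd}{\dd t}(X-x_0d)=\bar\omega F(X-x_0d)+O(\bar\omega a).
\]
Since $F$ is Hurwitz and $|x_0|\le a$, variation of constants gives \eqref{eq:frozen}. \qed

\subsection{Proof of Lemma~\ref{lem:gate}}

Define $\gamma\in\RR^n$ by $\gamma_1=1$ and $(J\gamma)_i=1$ for $i<n$. All $\gamma_i$ are positive. Otherwise, setting the first nonpositive entry and all later ones to zero would give a vector $\tilde\gamma$ with $\langle\tilde\gamma,J\tilde\gamma\rangle>0$. Put $q=\zeta-\beta\gamma$, $u_0=\zeta_1$, and $u_j=(J\zeta)_j$ for $1\le j<n$. Then
\begin{equation}\label{eq:u}
x_0'=u_0-g_0,\quad u_0=\beta+q_1,\qquad q_j'=u_j-g_j,\quad u_j=\beta+(Jq)_j\quad(1\le j<n).
\end{equation}
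The $u_j$ are bounded and Lipschitz continuous, with constants that do not depend on the widths. Let $U_j$ be the union of those components of $\{\tau\in I:\beta/4<u_j<3M/4\}$ on which $u_j$ takes a value in $[\beta/2,2M/3]$. Their number is bounded independently of the widths. Outside $U_j$, one has $\Gamma_{j+1}(u_j-\beta)=0$.

\emph{Step 1: A tracking estimate.} Let $y'=u-G(y)+\chi$ on a subinterval of $I$, where $u$, $u'$, and $G$ are bounded, and let $V$ be a compact interval. Then
\begin{equation}\label{eq:energy}
\int_{\{y\in V\}}(u-G(y))^2\,\dd\tau\le C'\Bigl(|V|+\int|\chi|\,\dd\tau\Bigr),
\end{equation}
where $C'$ depends only on the bounds and on $\Theta$. Indeed, if $p$ is the projection of $y$ onto $V$, the left side equals $\int up'-\int G(p)p'-\int_{\{y\in V\}}(u-G(y))\chi$. The first term is $O(|V|)$ by partial integration, and the second is $O(|V|)$ by substitution.

\emph{Step 2: Proof of (a).} Sets $I_0\supset\dots\supset I_{n-1}$ will be constructed, each a union of intervals whose number is bounded independently of the widths, such that
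\begin{equation}\label{eq:lock}
\int_I\bigl|(g_{j+1},\ldots,g_n)-\one_{I_j}\Gamma_{j+1}(q_{j+1})\bigr|\,\dd\tau\le\epsilon_j,\qquad |q_1|,\ldots,|q_j|\le\epsilon_j\ \text{ on }I_j .
\end{equation}
Here $\epsilon_{-1}=0$ and $\epsilon_j=C_j'\sqrt{\delta_j+\epsilon_{j-1}}$, where $C_j'$ does not depend on $\delta_0,\ldots,\delta_j$.

Let $I_0$ be the set of times in $U_0$ at which $x_0$ lies on a wall. During a component of $U_0$, $x_0$ can cross the bottom only to the right, so each component contributes at most two intervals. On the bottom, $g=0$. On the walls, \eqref{eq:energy} shows that $g_0-\beta$ differs from $q_1$ by $O(\sqrt{\delta_0})$ in $L^1$. Since $\Gamma_1$ is Lipschitz and $\Gamma_1(q_1)=0$ outside $U_0$, \eqref{eq:lock} holds for $j=0$.

Let $1\le j<n$. On $I_{j-1}$ one has $q_j'=u_j-G_j(q_j)+\chi$ with $\int|\chi|\le\epsilon_{j-1}$. From each component of $I_{j-1}\cap U_j$, keep the part from the first visit of $q_j$ to $[0,\delta_j]$ onward. Let $I_j$ be the union of these parts. On $U_j$, the difference $u_j-G_j(s)$ is positive for $s\le0$ and negative for $\delta_j\le s\le M/4$. Hence $q_j\in V=[-\epsilon_{j-1},\delta_j+\epsilon_{j-1}]$ on $I_j$.

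By the induction hypothesis, $(g_{j+1},\ldots,g_n)$ is within $\epsilon_{j-1}$ in $L^1$ of
\[
\one_{I_{j-1}}\one_{q_j\in[0,\delta_j]}\,\Gamma_{j+1}\bigl(G_j(q_j)-\beta\bigr).
\]
On $I_j$ both indicators may be dropped, because the last factor vanishes for $q_j\in V\setminus[0,\delta_j]$. By \eqref{eq:energy}, $G_j(q_j)$ may then be replaced by $u_j$ everywhere, at a cost $O(\sqrt{\delta_j+\epsilon_{j-1}})$. Outside $I_j$ the result is zero, since the times selected by the indicators then lie outside $U_j$. On $I_j$, \eqref{eq:u} gives $u_j-\beta=q_{j+1}+O(\delta_j+\epsilon_{j-1})$. This proves \eqref{eq:lock}.

Choosing $\delta_n,\delta_{n-1},\ldots,\delta_0$ in this order makes all $\delta_j$ and $\epsilon_j$ as small as desired, and in particular at most $\varepsilon$. Since $G_i(q_i)>0$ requires $\zeta_i>\beta\gamma_i>0$, statement (a) follows with $\mu_i=\one_{I_{i-1}}G_i(q_i)/\zeta_i$, read as zero where the numerator vanishes.

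\emph{Step 3: Passage to a limit.} Choose $c_1$ such that $\|\zeta\|\le c_1M$ implies $|\zeta_i|\le M/4$ and $|(J\zeta)_i|\le M/4$. It remains to show that (b) and (c) hold for all small $\beta$, all $\varepsilon\le\beta^2$, and widths as in Step~2. Otherwise there is a sequence of counterexamples with $\beta\to0$, on $I=[0,n+1]$ or on $I=[0,2^{-k}]$, respectively. In the rest of this proof, $o(1)$ refers to this sequence.

Along a subsequence, $\zeta\to\zeta^*$ uniformly, while $g_i\to g_i^*\ge0$ and $v\to v^*>0$ weakly. The length of the gate tends to zero, so $g_0^*=\zeta_1^*$. More generally, on every interval,
\begin{equation}\label{eq:limit}
\zeta_1^*=\dots=\zeta_j^*=0\quad\Longrightarrow\quad \zeta_{j+1}^*=g_j^*\ge0\qquad(0\le j<n).
\end{equation}
Moreover, $\zeta^*$ cannot vanish on an interval, since there $g_n^*=-v^*<0$.

In case (c), $q_1\le0$, so \eqref{eq:lock} gives $g_1^*=\dots=g_n^*=0$. Also $\zeta_1^*\le0$. Then \eqref{eq:limit} yields $\zeta^*=0$, which is a contradiction.

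\emph{Step 4: Proof of (b).} Suppose that $\zeta_1^*=\dots=\zeta_j^*=0$ on $[j,n+1]$ for some $0\le j<n$. Let $I'\subset[j,n+1]$ be a compact interval on which $\zeta_{j+1}^*>0$. It is shown below that $|I'\setminus I_j|\to0$. Then \eqref{eq:lock} gives $g_{j+1}^*=M$ on $I'$. So $\zeta_{j+1}^*\in[0,M/4]$ decreases with speed at least $3M/4$ wherever it is positive, and it vanishes on $[j+1,n+1]$. By induction, $\zeta^*=0$ on $[n,n+1]$, which is a contradiction.

Eventually $q_{j+1}>0$ on $I'$. If $j\ge1$, then $g_j^*>0$ on $I'$ by \eqref{eq:limit}. By \eqref{eq:lock}, there is therefore a time in $I_{j-1}$ with $q_j>0$ that lies within $o(1)$ of the start of $I'$. Discard the part of $I'$ before that time. At the new start, $q_1,\ldots,q_j\ge-\varepsilon$.

The off-diagonal entries of $J$ are nonnegative and its diagonal is negative. Since $\varepsilon\le\beta^2$, \eqref{eq:u} shows for $1\le i\le j$ that
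\begin{equation}\label{eq:upos}
q_1,\ldots,q_{j+1}\ge-3\varepsilon\ \text{ and }\ q_i\le2\varepsilon\quad\Longrightarrow\quad u_i\ge\beta/2 .
\end{equation}
By \eqref{eq:lock}, the integral of $g_i$ over $\{q_i<0\}$ is at most $\varepsilon$. Hence $q_1,\ldots,q_j\ge-2\varepsilon$ on all of $I'$. For any $j\ge0$, one thus has $\beta/2\le u_0\le M/4$ on $I'$. So $I'\subset U_0$, and $x_0$ spends at most one interval, of length at most $2\beta$, on the bottom. Up to measure $o(1)$, $I'$ is therefore covered by at most two subintervals that lie in $I_0$.

Consider a subinterval of $I'$ that lies in $I_{i-1}$, where $1\le i\le j$. On it, $-2\varepsilon\le q_i\le o(1)$. Up to a total error $\varepsilon$, $q_i$ falls with speed at least $3M/4$ above $\delta_i$ and rises with speed at least $\beta/2$ below zero. It reaches $[0,\delta_i]$ within a time $o(1)$ and then stays below $2\varepsilon$. By \eqref{eq:upos}, the rest of the subinterval lies in $U_i$, and hence in $I_i$. Applying this for $i=1,\ldots,j$ gives $|I'\setminus I_j|\to0$. \qed

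\subsection{Proof of Lemma~\ref{lem:inner}}

Call an odd injection that is continuous on $\RR\setminus\{0\}$ \emph{convergent} if it has the stated convergence property for $L=1$. Apply \citet[Proposition~3 in the arXiv version]{moreno22} with homogeneity degrees $-1$ at zero and $0$ at infinity. It provides an odd injection of the form $p^\circ\xi+o(\xi)$ for $|\xi|\to\infty$, which is continuous except at zero. It also provides a positive definite $C^1$ function $V$ that grows like a power of $|x|$ and satisfies $\dot V\le-a_0V^{\theta}-a_1V$ for $|w|\le1$, where $a_0,a_1>0$ and $\theta<1$. This injection is thus convergent. Rescaling large solutions shows that the linear system with gain $p^\circ$ is exponentially stable, i.e., that $p^\circ$ is Hurwitz.

Suppose that $\nu=p'\xi+o(\xi)$ is convergent with $p'$ Hurwitz, and let $|p''-p'|\le\epsilon$. For $b>0$, let $\nu^b$ equal $\nu$ for $|\xi|\le b$ and $p''\xi$ for $|\xi|\ge2b$. In between, take a convex combination of the two with even, continuous weights. Then $|\nu^b-p'\xi|\le\epsilon|\xi|+C'$ with $C'$ independent of $b$. If $\epsilon$ is small, a quadratic Lyapunov function for $p'$ yields an invariant ellipsoid that does not depend on $b$ and is reached in a time that is bounded on bounded sets. For large $b$, $\nu^b=\nu$ on a neighborhood of this ellipsoid, so $\nu^b$ is convergent.

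The admissible $\epsilon$ is uniform on compact sets of Hurwitz vectors. The Hurwitz vectors form a path-connected set, as one sees by moving all roots to $-1$. Finitely many steps thus lead to a convergent injection that equals $p\xi$ for large $|\xi|$. Remark~\ref{rem:scale} with $\beta=1$ and small $\alpha$ gives the claim, with $L=\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:capture}}

Put $m=\max\{|x_0|,R\}$ and $X^k=QD_{\ln k}^{-1}\tilde x$ for $k\ge k_0$. Whenever $m\le2^k$ and $m/2^k$ is bounded below by a constant, one has $\omega(x_0)=\ln k+o(1)$, and hence
\begin{equation}\label{eq:compare}
\ell=(1+o(1))\ell_k,\qquad \zeta=X^k+o(\|X^k\|)+O(2^k).
\end{equation}
Let $k\ge k_0$ be minimal such that $|x_0|\le2^k$ and $\|X^k\|\le\frac12\ell_k2^k$ at $t_0$. Then also $\|X^k\|\ge\frac15\ell_k2^k$ at $t_0$. If $m>2^{k-1}$, this follows from the hypothesis and \eqref{eq:compare}. Otherwise it follows from $\|X^{k-1}\|>\frac12\ell_{k-1}2^{k-1}$.

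Use the variables $s=(t-t_0)\ln k$, $Y=X^k/(\ell_k2^k)$, and $p=x_0/2^k$. While $|p|\le1$, Lemma~\ref{lem:frozen} and \eqref{eq:err} give
\begin{equation}\label{eq:Y}
Y(s)=\ee^{Js}Y(0)+o(1),\qquad \frac{\dd p}{\dd s}=\ell_k\Bigl(Y_1-\frac{\psi(x_0)}{\lambda(2^k)2^k}+o(1)\Bigr).
\end{equation}
The fraction lies between $0$ and $p$, and it equals $p$ if $|p|=1$. Since $|Y_1|\le\frac12+o(1)$, the inequality $|p|\le1$ persists forever.

The pair $(\e_1^{\mathrm T},J)$ is observable. So there is $\delta>0$ such that every interval of length one contains a point where $\phi(s)=(\ee^{Js}Y(0))_1$ satisfies $|\phi(s)|\ge\delta\|\ee^{Js}Y(0)\|$. Fix $S\ge1$ with $8\ee^{-cS}/\delta\le1/(2K)$. The function $\phi$ is a nontrivial sum of $n$ real exponentials and has at most $n-1$ zeros. Among $n$ fixed disjoint compact intervals of length $S+1$ in $[0,\infty)$, one is therefore free of zeros. Since $Y(0)$ ranges over a compact set, this interval can be chosen such that $|\phi|\ge\delta'$ on it, where $\delta'>0$ depends only on $n$. By symmetry, let $\phi>0$ there.

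Choose $s_0$ in the first unit of this interval such that $\phi_0=\phi(s_0)\ge\delta\|\ee^{Js_0}Y(0)\|$. Let $t_1$ correspond to $s_1=s_0+S$. Then $t_1\le t_0+1$ for large $k_0$, and
\begin{equation}\label{eq:small}
\|\ee^{Js_1}Y(0)\|\le\frac{\phi_0}{16K}.
\end{equation}
By \eqref{eq:Y}, $p\ge\phi_0/2$ at some time $s_0+o(1)$. Suppose that $\phi_02^k\ge8R$. Then there is a gate $j$ with $\phi_02^k/8<2^j\le\phi_02^k/4$. On its bottom $\psi=0$, so by \eqref{eq:Y} the bottom cannot be crossed downward before $s_1$. Hence $x_0(t_1)\ge\phi_02^k/8$. If instead $\phi_02^k<8R$, then $R>\phi_02^k/8$ and $\ell(R)=(1+o(1))\ell_k$.

In both cases, $m\ge\phi_02^k/8$ at $t_1$, and \eqref{eq:compare} gives
\begin{equation}\label{eq:end}
\zeta(t_1)=\ell_k2^k\bigl(\ee^{Js_1}Y(0)+o(1)\bigr).
\end{equation}
With \eqref{eq:small}, this proves (i). It also proves the first alternative of (ii) in the first case and the second alternative in the second case.

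Finally, let equality hold at $t_0$. By \eqref{eq:compare}, the index $k'$ with $2m<2^{k'}\le4m$ meets both requirements in the definition of $k$. So $2^k\le4m$ at $t_0$, and $\hat\zeta=\ell_k2^k(Y(0)+o(1))$. If (iii) failed for arbitrarily large $k_0$, one could pass to a sequence of counterexamples with $Y(0)\to Y^*\ne0$ and $s_1\to s^*>0$. The function $s^-$ is lower semicontinuous, $s^+$ is upper semicontinuous, and $s^-\le s^+$. By \eqref{eq:end} and Lemma~\ref{lem:tp}, eventually
\[
s^-(\zeta(t_1))\le s^+(\ee^{Js^*}Y^*)\le s^-(Y^*)\le s^-(\hat\zeta),
\]
which is a contradiction. \qed

\begin{thebibliography}{99}

\bibitem[Abdel Aal et~al.(2026)]{abdelaal26}
O.~F. Abdel Aal, J.~Chen, J.~Viola, and Y.~Chen. Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484, 2026.

\bibitem[Aldana-L\'opez et~al.(2021)]{aldana21}
R.~Aldana-L\'opez, R.~Seeber, D.~G\'omez-Guti\'errez, M.~T. Angulo, and M.~Defoort. Designing predefined-time differentiators with bounded time-varying gains. arXiv:2106.06429, 2021.

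\bibitem[Andrieu et~al.(2008)]{andrieu08}
V.~Andrieu, L.~Praly, and A.~Astolfi. Homogeneous approximation, recursive observer design, and output feedback. \emph{SIAM J. Control Optim.}, 47(4), 2008.

\bibitem[Cruz-Zavala et~al.(2011)]{cruz11}
E.~Cruz-Zavala, J.~A. Moreno, and L.~Fridman. Uniform robust exact differentiator. \emph{IEEE Trans. Autom. Control}, 56(11), 2011.

\bibitem[Efimov et~al.(2017)]{efimov17}
D.~Efimov, A.~Polyakov, A.~Levant, and W.~Perruquetti. Switched gain differentiator with fixed-time convergence. \emph{IFAC-PapersOnLine}, 50(1), 2017.

\bibitem[Filippov(1988)]{filippov88}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem[Floquet and Barbot(2007)]{floquet07}
T.~Floquet and J.-P. Barbot. Super twisting algorithm-based step-by-step sliding mode observers for nonlinear systems with unknown inputs. \emph{Int. J. Syst. Sci.}, 38(10), 2007.

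\bibitem[Levant(1998)]{levant98}
A.~Levant. Robust exact differentiation via sliding mode technique. \emph{Automatica}, 34(3), 1998.

\bibitem[Levant(2003)]{levant03}
A.~Levant. Higher-order sliding modes, differentiation and output-feedback control. \emph{Int. J. Control}, 76(9--10), 2003.

\bibitem[Luenberger(1964)]{luenberger64}
D.~G. Luenberger. Observing the state of a linear system. \emph{IEEE Trans. Mil. Electron.}, 8(2), 1964.

\bibitem[Margaliot and Sontag(2019)]{ms19}
M.~Margaliot and E.~D. Sontag. Revisiting totally positive differential systems: A tutorial and new results. \emph{Automatica}, 101, 2019. arXiv:1802.09590.

\bibitem[Moreno(2022)]{moreno22}
J.~A. Moreno. Arbitrary-order fixed-time differentiators. \emph{IEEE Trans. Autom. Control}, 67(3), 2022. arXiv:2011.02012.

\bibitem[Schwarz(1970)]{schwarz70}
B.~Schwarz. Totally positive differential systems. \emph{Pacific J. Math.}, 32(1), 1970.

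\bibitem[Seeber and Haimovich(2023)]{sh23}
R.~Seeber and H.~Haimovich. Optimal robust exact differentiation via linear adaptive techniques. \emph{Automatica}, 148, 2023. arXiv:2111.12638.

\bibitem[Seeber and Haimovich(2026)]{sh26}
R.~Seeber and H.~Haimovich. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564, 2026.

\bibitem[Seeber et~al.(2021)]{seeber21}
R.~Seeber, H.~Haimovich, M.~Horn, L.~Fridman, and H.~De~Battista. Robust exact differentiators with predefined convergence time. \emph{Automatica}, 134, 2021. arXiv:2005.12366.

\bibitem[Smillie(1984)]{smillie84}
J.~Smillie. Competitive and cooperative tridiagonal systems of differential equations. \emph{SIAM J. Math. Anal.}, 15(3), 1984.

\bibitem[Vasiljevic and Khalil(2008)]{vk08}
L.~K. Vasiljevic and H.~K. Khalil. Error bounds in differentiation of noisy signals by high-gain observers. \emph{Syst. Control Lett.}, 57(10), 2008.

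\end{thebibliography}

\end{document}
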